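# ON THE UNIFORM ESTIMATION OF REGRESSION CURVES WITH THE ACCURACY OF THE BEST WEIGHT FUNCTION UNDER AN IRREGULAR DESIGN

Claude

*Autonomous unpublished manuscript*

## Abstract

Let $n$ independent observations be taken on $(X,Y)$, where $X$ has an unknown density on $[0,1]^k$ which is bounded above and away from zero but is otherwise only measurable. The curve $m$, with $|m|\le1$, is a conditional mean, a conditional quantile, or the root of another score equation. The score is assumed to have an exponential moment and an expected slope between two positive constants. For a probability density $W$, let $\beta_\ell(W)$ be the largest mean absolute $\ell$th difference of $m$ along independent steps drawn from $W$. For fixed $\ell$ and $r$, one estimate is constructed whose uniform error is, with probability at least $1-n^{-2}$, at most a constant times

$$\inf_W\Big\{\beta_\ell(W)+\|W\|_2\Big(\frac{\log n}{n}\Big)^{1/2}\Big\}+\omega_m(n^{-r}),$$

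where $\omega_m$ is the modulus of continuity. For periodic $m$, the infimum is over all weight functions. For other $m$, the bound holds on interior cubes, over all weight functions supported within a distance of order $(\log n)^{-2}$ of the origin. For each nonconstant periodic curve which is Hölder of order $1/(2r)$, the estimate with $\ell=3$ is asymptotically within a constant factor of the best Nadaraya–Watson estimate computed under a uniform design with normal errors. The construction is not computationally efficient.

*Key words and phrases:* Weight function, irregular design, oracle inequality, quantile regression, complete convergence, Freiman's theorem.

*AMS Classification:* Primary 62G08, Secondary 62G20 and 11B30.

## 1. Introduction

Let $(X_1,Y_1),\dots,(X_n,Y_n)$ be independent copies of $(X,Y)$, where $X$ has density $f$ on $Q=[0,1]^k$. Nadaraya [16] and Watson [20] estimated $E(Y\mid X=x)$ by

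$$\hat m_W(x)=\frac{\sum_i Y_iW(X_i-x)}{\sum_i W(X_i-x)}\qquad(0/0=0). \tag{1.1}$$

Here the bandwidths are absorbed into the weight function $W\ge0$. Cheng and Taylor [3] allowed one bandwidth for each coordinate and replaced bounded variation of $W$ by a condition on its modulus of continuity. For a continuous design density they proved uniform complete convergence on interior boxes, and they tested their conditions on the optimal weight function of Epanechnikov [8]. This raises a further question: can the accuracy of the weight function best suited to the curve at hand be reached without knowing that weight function? Its support may be a thin oblique slab, or a union of many small pieces.

For a given weight function, uniform rates were obtained by Härdle, Janssen and Serfling [10] and Einmahl and Mason [7]. Stone [18] found the optimal rates for smooth curves. The closest work on choosing the weight function is that of Goldenshluger and Lepski [9]. They proved a uniform-norm oracle inequality in Gaussian white noise for families of kernels with finitely many parameters. Related selection results cover densities (Lepski [14]), single-index regression (Lepski and Serdyukova [15]) and pointwise robust regression (Chichignoud and Lederer [4]). Juditsky and Nemirovski [12] and Ostrovskii [17] treat unknown filters for observations on a regular grid. Their bounds deteriorate when the filter fills only a small part of its window.

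Two obstacles separate these results from the question above. First, the set of all weight functions has no adequate subfamily of polynomial size (see Section 3). Second, the data give averages of $fm$ rather than of $m$. Selection rules such as that of [9] rely on the commutation of smoothing operators, which multiplication by $f$ destroys, and a merely measurable $f$ cannot be estimated uniformly and divided out. This paper overcomes both obstacles. The method does not use linearity in $Y$.

A Borel score $\psi(y,\theta)$ and a constant $\kappa\ge3$ are given. The unknown Borel curve $m:Q\to[-1,1]$ and the law of $(X,Y)$ are assumed to satisfy, for all $x\in Q$ and $|\theta|\le1$:

**(A)** $1/\kappa\le f(x)\le\kappa$.

**(B)** $E[\psi(Y,\theta)\mid X=x]=a(x,\theta)(m(x)-\theta)$ with $1/\kappa\le a(x,\theta)\le\kappa$, and $E[e^{|\psi(Y,\theta)|}\mid X=x]\le\kappa$.

Neither $f$ nor $a$ is known or assumed continuous. The score $y-\theta$ gives the conditional mean. The score $\tau-1\{y\le\theta\}$ gives the conditional $\tau$-quantile, provided the conditional density of $Y$ lies between $1/\kappa$ and $\kappa$ on $[-1,1]$. In that case $Y$ needs no moments.

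Two cases are treated together.

- In the *periodic case*, $Q$ is regarded as a torus, $m$ is extended periodically to $\Omega=R^k$, and errors are measured on $Q_0=Q$.
- In the *interior case*, $\Omega=Q$, and errors are measured on $Q_0=[d,1-d]^k$ for a fixed $d\in(0,1/2)$.

Write $B(\rho)=[-\rho,\rho]^k$, and let $\omega_m(\eta)$ be the supremum of $|m(x)-m(x')|$ over $x,x'\in\Omega$ with $x-x'\in B(\eta)$. A measure or density $v$ acts by $vg(x)=\int g(x+s)\,v(ds)$, so powers of $v$ are convolution powers. Put $D_sg(x)=g(x)-g(x+s)$ and $D_{s_1\cdots s_\ell}=D_{s_1}\cdots D_{s_\ell}$.

**DEFINITION.** For a probability density $W$ vanishing outside $B(\rho)$, and independent $T_1,\dots,T_\ell$ with density $W$, let

$$\beta_\ell(W,\rho)=\sup\{E|D_{T_1\cdots T_\ell}m(x)|:\ x+B(\ell\rho)\subset\Omega\}. \tag{1.2}$$

Taking the infimum over all such $W$, let

$$\Delta_n(\rho)=\inf_W\{\beta_\ell(W,\rho)+\|W\|_2(\log n/n)^{1/2}\}. \tag{1.3}$$

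In the periodic case put $\Delta_n=\Delta_n(1/2)$. In the interior case put

$$\Delta_n=\max_{1\le j\le\lceil\log_2n\rceil}(2/3)^j\Delta_n(c_0d/j^2)\ \le\ \Delta_n\big(c_0d/\lceil\log_2n\rceil^2\big), \tag{1.4}$$

where $c_0=c_0(\ell,\kappa)>0$ is specified in Section 2.

The quantity $\kappa^2\beta_1$ bounds the smoothing bias $|W(fm)/Wf-m|$ of (1.1), away from the boundary, for every design satisfying (A). The quantity $\beta_\ell$ is its analogue for local polynomials of degree $\ell-1$. Theorem 1 attains the accuracy $\Delta_n+\omega_m(n^{-r})$ up to a constant. Theorem 2 compares this, in the periodic case, with the actual risk of the best estimate (1.1) under a uniform design.

One deep result is used. It combines the Balog–Szemerédi–Gowers theorem (Tao and Vu [19], Theorem 2.31 and Proposition 2.27) with Chang's form [2] of Freiman's theorem. A progression of rank $p$ is a set of integers $\{x_0+n_1x_1+\dots+n_px_p:0\le n_i<N_i\}$.

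**(F)** There is an absolute constant $C_0$ with the following property. Suppose $L\ge2$ and a finite nonempty $E\subset Z$ contains at least $|E|^3/L$ solutions of $z_1+z_2=z_3+z_4$. Then some progression of rank at most $L^{C_0}$, with at most $\exp(L^{C_0})|E|$ elements, contains at least $L^{-C_0}|E|$ points of $E$.

Several other ideas are borrowed. Convolving a filter with itself to regularize it comes from [12]. Alon and Pham [1] sampled frequencies to cover sumsets by small families. In Lemma 1, (F) replaces the $(\log N)^2$ in such bounds by $\log N$, which a constant-factor result requires. Sampling one factor of a convolution, as in Lemma 2, follows Croot and Sisask [6]. Lemma 3 is a quantitative form of the Choquet–Deny theorem [5], proved with Hoeffding's projection [11]. The last step of Theorem 1 is Lepski's method [13].

## 2. Main results

Lemmas 1 and 2 represent a fixed convolution power of an arbitrary weight function by means of a small dictionary. Lemmas 3 and 4 deal with the unknown factor $fa$. Lemmas 5 and 6 show how a fresh batch of observations halves the error of a pilot estimate.

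For $M>0$ and an integer $N\ge2$, let $\mathcal P(M,N)$ be the set of functions $\mu:Z\to[0,1/M]$ which vanish outside $[-N,N]$ and have sum at most 1.

**LEMMA 1.** *There is an absolute constant $C_1\ge1$ such that, for $K\ge2$ and $\tau=1/(KM)$, the convolutions $p=\mu*\nu$ with $\mu,\nu\in\mathcal P(M,N)$ can be divided into at most $N^{K^{C_1}}$ classes, in each of which*

$$\|(p-\tau)_+-(p'-\tau)_+\|_1\le1/K.$$

**PROOF.** Let $E=\{p>\tau\}$. Then $|E|\le KM$ and $0\le p\le1/M$. If $E'\subset E$ has more than $M/(8K)$ points, Parseval's identity and Hölder's inequality on $[0,1]$ give

$$\tau|E'|\le\sum_{x\in E'}p(x)\le\|\hat\nu\|_2\|\hat\mu\|_4\|\hat1_{E'}\|_4\le M^{-3/4}\|\hat1_{E'}\|_4 .$$

Hence $E'$ contains at least $|E'|^4/(K^4M)\ge|E'|^3/(8K^5)$ additive quadruples. By (F), a progression of rank $K^{O(1)}$ with at most $\exp(K^{O(1)})M$ elements contains at least $K^{-O(1)}M$ points of $E'$.

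Start with $E'=E$, remove these points, and repeat. After $K^{O(1)}$ steps at most $M/(8K)$ points remain. Reduce the progressions modulo $4N+1$, and let $G\subset[-2N,2N]$ represent their union. Then

$$|G|\le\exp(K^{O(1)})M,\qquad |E\setminus G|\le M/(8K). \tag{2.1}$$

After the reduction, each generator and each length has at most $4N+1$ relevant values. So $G$ belongs to a fixed list of $N^{K^{O(1)}}$ sets.

Since $c=M\|\hat p\|_1\le1$, Fourier inversion gives $Mp(x)=E[c\cos2\pi(x\xi+\alpha)]$ for a random pair $(\xi,\alpha)\in[0,1]^2$. Let $\zeta=1/(16K^2)$. By Hoeffding's inequality, the mean of $t$ independent copies misses $Mp(x)$ by more than $\zeta$ with probability at most $2\exp(-t\zeta^2/2)$. In view of (2.1), for a suitable $t=K^{O(1)}$ some realization misses at no more than $M/(8K)$ points of $G$.

Round $c$ and the sampled pairs down to multiples of $\zeta/(100N)$. This changes the mean by at most $\zeta$ on $[-2N,2N]$. Let $\tilde p$ be the rounded mean multiplied by $1_G/M$. There are $N^{K^{O(1)}}$ possible functions $\tilde p$.

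Both $(p-\tau)_+$ and $(\tilde p-\tau)_+$ lie in $[0,1/M]$. The points outside $G$ and the missed points therefore contribute at most $1/(4K)$ to their $\ell^1$ distance. Elsewhere they differ by at most $2\zeta/M$, and only where $p>\tau/2$, which is at no more than $2KM$ points. The distance is thus at most $1/(2K)$. Classify the $p$'s by $\tilde p$. ∎

**LEMMA 2.** *There are absolute constants $J$ (an integer) and $B_0$, and for each $\delta\in(0,1/2]$ a constant $C_\delta$, with the following property. For all $M$ and $N$ there are sets*

$$\mathcal D_R\subset\mathcal P(RM/C_\delta,\,JN),\qquad|\mathcal D_R|\le N^{C_\delta R},\qquad R=1,2,4,\dots, \tag{2.2}$$

*only finitely many of them nonempty, such that every probability $w$ on $[-N,N]\cap Z$ with $\|w\|_2^2\le1/M$ satisfies*

$$\Big\|w^{J}-\sum_i\lambda_i\varphi_i\Big\|_1\le\delta \tag{2.3}$$

*for some $\varphi_i\in\bigcup_R\mathcal D_R$ and $\lambda_i\ge0$ with $\sum\lambda_i\le B_0$.*

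**PROOF.** Put $M_0=\delta^2M$. Call a sequence of sets $\mathcal D_R\subset\mathcal P(RM_0,N')$ a *dictionary of exponent $\gamma$* if $|\mathcal D_R|\le N^{CR^\gamma}$, where $C$ depends only on $\delta$. Throughout, $N'/N$ is bounded by an absolute constant.

*First step.* Delete the values of $w$ exceeding $1/(\delta M)$. This removes mass at most $\delta$ and leaves a function $\mu\in\mathcal P(\delta M,N)$. Write $p=\mu*\mu=\sum_{l\ge0}p_l$, where

$$p_l=\min\Big(p,\frac{4^{-l}}{\delta M}\Big)-\min\Big(p,\frac{4^{-l-1}}{\delta M}\Big),\qquad\lambda_l=\|p_l\|_1 .$$

Discard the terms with $\lambda_l<\delta2^{-l}$, at a cost of at most $2\delta$. Since $\lambda_l\le(4N+1)4^{-l}/(\delta M)$, only finitely many $l$ can survive. For these, $p_l/\lambda_l\in\mathcal P(2^lM_0,2N)$.

Apply Lemma 1 with $\delta M$ in place of $M$ and $K=4^{l+1}/\delta^2$. The function $p_l$ is a 1-Lipschitz function of $(p-\tau)_+$. Within one class, the surviving functions $p_l/\lambda_l$ therefore differ by at most $2\cdot2^l/(\delta K)\le\delta$. Place one representative from each class in $\mathcal D_{2^l}$. This gives a dictionary of exponent $2C_1$ which represents $w^2$ with total coefficient at most 1 and error at most $5\delta$.

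*Lowering the exponent.* Given a dictionary of exponent $\gamma$, take $\varphi\in\mathcal D_R$ and $\varphi'\in\mathcal D_{R'}$ with $R\le R'$. Let $G$ be the least power of 2 with $G\ge R^{1/C_1}$, and let $\tau=1/(GRM_0)$. Split $p=\varphi*\varphi'$ as

$$p=(p-\tau)_++\min(p,\tau).$$

Both factors of $p$ lie in $\mathcal P(RM_0,N')$. By Lemma 1 with $K=G/\delta$, the functions $(p-\tau)_+$ have a $\delta$-net, drawn from among themselves, with at most $(N')^{(2/\delta)^{C_1}R}$ members. Give these members the index $R$.

For the other part, let $\sigma$ be the empirical measure of $t=\lceil2G/\delta^2\rceil$ independent draws from $\varphi'$, each draw being void with probability $1-\|\varphi'\|_1$. Then $\varphi*\sigma(x)$ has mean $p(x)$ and variance at most

$$p(x)/(tRM_0)\le\delta^2p(x)\tau/2.$$

If $p(x)\ge\tau/2$, its standard deviation is at most $\delta p(x)$. If $p(x)<\tau/2$, the inequality $(y-b)_+\le y^2/(4b)$ gives $E(\varphi*\sigma(x)-\tau)_+\le\delta^2p(x)/4$. The two cases together yield

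$$\|\min(p,\tau)-E\min(\varphi*\sigma,\tau)\|_1\le\delta .$$

The functions $\min(\varphi*\sigma,\tau)$ belong to $\mathcal P(GRM_0,2N')$, and there are at most $|\mathcal D_R|(2N'+2)^t$ of them. Give them the index $GR$.

The map $R\mapsto GR$ is injective and $GR\ge R^{1+1/C_1}$. The new dictionary therefore has exponent $\max\{1,\gamma/(1+1/C_1)\}$. Suppose the old one represents $w^j$ with total coefficient at most $b$ and error $\epsilon$. Then the new one represents $w^{2j}$ with total coefficient at most $2b^2$ and error at most $(1+b)\epsilon+2b^2\delta$.

After an absolute number of repetitions the exponent is 1. The power $J$ and the total coefficient are then absolute constants, and the error is an absolute multiple of $\delta$. Rescaling $\delta$ completes the proof. ∎

**LEMMA 3.** *Let $S$ have law $v$ on $R^k$, and put $A_t=((I+v)/2)^t$. For every bounded Borel function $h$ with values in a separable Hilbert space, and every $x$,*

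$$\big(E|D_SA_th(x)|^2\big)^{1/2}\le2t^{-1/2}\sup|h| .$$

**PROOF.** Let $Z_0,\dots,Z_t$ be independent, each being 0 or a copy of $S$ with equal probability. Put $F=h(x+\sum Z_i)$. The variables

$$E(F\mid Z_i)-EF=A_th(x+Z_i)-EF$$

are the projections of $F$ on $t+1$ mutually orthogonal subspaces, and they have equal norms. Hence $A_th(x+Z_0)$ has variance at most $\sup|h|^2/(t+1)$. This variance equals $\frac12E|A_th(x+Z_0)-A_th(x+Z_1)|^2$, which is at least $\frac14E|D_SA_th(x)|^2$. ∎

Put $\Lambda=\kappa^2$. If $S$ has a finitely supported law $v$, call $g$ *$\zeta$-balanced for $v$ at $y$* when $|E\,c(S)g(y+S)|\le\zeta$ for some function $c$ with values in $[1/\Lambda,\Lambda]$. The function $c$ may depend on $y$.

**LEMMA 4.** *Let $S,S'$ be independent with finitely supported laws $v,v'$, and let $E|D_{SS'}g(x)|\le\zeta$. Suppose $g$ is $\zeta$-balanced for $v$ at $x$ and on $x+\operatorname{supp}v'$, and for $v'$ at $x$ and on $x+\operatorname{supp}v$. Then $|g(x)|\le C(\Lambda)\zeta$.*

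**PROOF.** Put $\gamma=g(x)$, $F(s)=g(x+s)$ on $\operatorname{supp}v$, and $F'(s')=g(x+s')$ on $\operatorname{supp}v'$. Then

$$g(x+s+s')=F(s)+F'(s')-\gamma+D_{ss'}g(x).$$

Normalizing the functions $c$ at the points $x+s'$ gives a Markov kernel $\Pi(s',\cdot)$ whose densities with respect to $v$ lie in $[\Lambda^{-2},\Lambda^2]$. Define $\Pi'(s,\cdot)$ symmetrically, and put $\tilde F'=\gamma-\Pi F$ and $\tilde F=\gamma-\Pi'F'$. The hypotheses give

$$E|F'-\tilde F'|(S')=O(\zeta),\qquad E|F-\tilde F|(S)=O(\zeta).$$

Because the densities are bounded above, it follows that at every point

$$\tilde F'=\gamma-\Pi\tilde F+O(\zeta),\qquad\tilde F=\gamma-\Pi'\tilde F'+O(\zeta). \tag{2.4}$$

Because they are bounded below, $\Pi$ and $\Pi'$ contract oscillations by the factor $1-\Lambda^{-2}$ (Doeblin's argument). So $\tilde F$ and $\tilde F'$ have oscillation $O(\zeta)$.

By balance at $x$, some average of $F$ with density at most $\Lambda^2$ is $O(\zeta)$. The same is then true of $\tilde F$, and hence $\tilde F=O(\zeta)$ everywhere. Likewise $\tilde F'=O(\zeta)$. Now (2.4) gives $\gamma=O(\zeta)$. ∎

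One *stage* of the estimate can now be described. Fix positive integers $\ell$ and $r$. Let $\eta=n^{-r}$ and $\Gamma=\eta Z^k$, and let $[x]$ be the point of $\Gamma$ nearest to $x$. A number $\delta=\delta(\ell,\kappa)$ will be fixed in Lemma 5. Put

$$t=\lceil\delta^{-2}\rceil,\qquad K_0=6\ell tJ,\qquad c_0=1/(4K_0).$$

A stage receives the following inputs:

- a set $U$, which is $R^k$ in the periodic case and a subcube of $Q$ otherwise;
- a radius $\rho\in[\eta,1]$ and a number $H\in(0,2]$;
- a pilot function $m_0:U\cap\Gamma\to[-1,1]$;
- a batch of $n'$ observations.

In the periodic case, pilots and the functions $u$ below are periodic. With $C_2$ to be fixed in Lemma 6, let

$$M=\frac{C_2\log n}{n'\eta^kH^2}.$$

The homomorphism $\eta z\mapsto\sum_iz_i(3Jn^r)^{i-1}$ is injective on $\Gamma\cap B(J)$. Apply Lemma 2 with $N=(3Jn^r)^k$, pull the dictionary back, and restrict its members to $B(J\rho)$. The bounds in (2.2) on their number, height and mass persist. Also, (2.3) holds for every probability $w$ on $\Gamma\cap B(\rho)$ with $\|w\|_2^2\le1/M$.

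A *label* $p$ is specified by a multiple $\theta$ of $\delta H$ with $|\theta|\le2^{\ell+1}H$, and by points $s_{ij}\in\Gamma\cap B(tJ\rho)$ for $i\le t$, $j\le\ell$. Its value $p(z)$ is the point of $[m_0(z)-H,m_0(z)+H]\cap[-1,1]$ nearest to

$$\theta+m_0(z)-\frac1t\sum_{i=1}^tD_{s_{i1}\cdots s_{i\ell}}m_0(z). \tag{2.5}$$

For each dictionary member $\varphi$, each label $p$, and each $y\in\Gamma$ with $y+B(K_0\rho/2)\subset U$, compute from the batch

$$\mathcal T(\varphi,p,y)=\frac1{n'\eta^k}\sum_i\varphi([X_i]-y)\,\psi(Y_i,p([X_i])). \tag{2.6}$$

In the periodic case, $\varphi$ in (2.6) is replaced by the sum of its translates under $Z^k$.

Let $L_-(b)=\min(\Lambda b,b/\Lambda)$ and $L_+(b)=\max(\Lambda b,b/\Lambda)$. Consider pairs $(u,w)$ in which $u:U\cap\Gamma\to[-1,1]$ and $w$ is a probability on $\Gamma\cap B(\rho)$. Such a pair is *accepted* if:

(i) $|u-m_0|\le H$ and $\|w\|_2^2\le1/M$;

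(ii) $E|D_{S_1\cdots S_\ell}u(y)|\le\delta H/(tJ)^\ell$ whenever $y+B(2\ell\rho)\subset U$, the $S_j$ being independent with law $w$;

(iii) for every statistic (2.6),

$$\varphi[L_-(u-p)](y)-\delta H\le\mathcal T(\varphi,p,y)\le\varphi[L_+(u-p)](y)+\delta H .$$

The stage returns $u$ from the lexicographically first accepted pair, or $m_0$ if there is none. The conditions are closed and the pairs range over a compact set, so this choice is measurable. The statistics (2.6) do not involve $u$, which prevents $u$ from fitting the accidental positions of the design points.

**LEMMA 5.** *If $\delta=\delta(\ell,\kappa)$ is small enough, any two accepted pairs $(u,w)$ and $(u',w')$ satisfy $|u(x)-u'(x)|\le H/2$ at every $x\in\Gamma$ with $x+B(K_0\rho)\subset U$.*

**PROOF.** Implied constants depend only on $\ell$ and $\kappa$. The choice of $K_0$ makes (i)–(iii) available at every point used below. Let $v=w^J$ and $A=((I+v)/2)^t$, and define $v',A'$ from $w'$. Put $g=u'-u$, so that $|g|\le2H$. The hypotheses of Lemma 4 will be verified with $\zeta=O(\delta H)$.

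A step with law $A$ is a sum of at most $tJ$ steps with law $w$, and

$$D_{s_1+\dots+s_b}h(z)=\sum_{j\le b}D_{s_j}h(z+s_1+\dots+s_{j-1}).$$

Expand each of $\ell$ differences in this way and apply (ii). For independent $S_j$ with law $A$, this gives

$$E|D_{S_1\cdots S_\ell}u(z)|\le\delta H,\quad\text{and hence}\quad|(I-A)^\ell u(z)|\le\delta H. \tag{2.7}$$

The same holds for $u'$ and $A'$.

*The mixed difference.* Since $I-(I-A)^\ell=A\sum_{i<\ell}(I-A)^i$, one can write

$$g=Ah+A'h'+(I-A')^\ell(I-A)^\ell g$$

with $h,h'=O(H)$. The last term is $O(\delta H)$ by (2.7). For independent $S,S'$ with laws $v,v'$, Lemma 3 gives $E|D_{SS'}g(x)|=O(\delta H)$.

*A label close to $u$.* Fix $y\in x+(\Gamma\cap B(J\rho))$. Put $g_0=u-m_0$ and $G=g_0-(I-A)^\ell g_0$. Then $G=Ah_0$ with $|h_0|\le2^\ell H$. Choose $\theta$ within $\delta H$ of $G(y)$, and draw the $s_{ij}$ independently from $A$. The expression (2.5) minus $u(z)$ equals

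$$(\theta-G(z))-\frac1t\sum_iD_{s_{i1}\cdots s_{i\ell}}u(z)+\Big[\frac1t\sum_iD_{s_{i1}\cdots s_{i\ell}}g_0(z)-(I-A)^\ell g_0(z)\Big].$$

Take $z=y+S$, where $S$ has law $v$ and is independent of the $s_{ij}$. Each of the three terms has mean absolute value $O(\delta H)$. For the first this is Lemma 3, and for the second it is (2.7). Given $S$, the third is a centred mean of $t$ independent variables bounded by $2^\ell H$. The clipping that defines $p(z)$ can only reduce the distance to $u(z)$. Some label therefore satisfies

$$v|u-p|(y)=O(\delta H). \tag{2.8}$$

*Balance.* For this label, combine the lower inequality in (iii) for $u'$ with the upper inequality for $u$. Since $L_\pm$ are $\Lambda$-Lipschitz, every dictionary member satisfies

$$\varphi\big[L_-(g)-2\Lambda|u-p|\big](y)\le2\delta H .$$

The function in brackets is bounded in absolute value by $6\Lambda H$. So (2.3) and (2.8) give $v[L_-(g)](y)\le O(\delta H)$. The other two inequalities in (iii) give $v[L_+(g)](y)\ge-O(\delta H)$.

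As $c$ ranges over functions with values in $[1/\Lambda,\Lambda]$, the numbers $E\,c(S)g(y+S)$ fill the interval between $v[L_-(g)](y)$ and $v[L_+(g)](y)$. Thus $g$ is $O(\delta H)$-balanced for $v$ at $y$. Interchanging the two pairs gives the same for $v'$.

Lemma 4 now yields $|g(x)|=O(\delta H)$, which is at most $H/2$ for small $\delta$. ∎

**LEMMA 6.** *Assume (A) and (B). There are constants $C_2$ and $c>0$, depending only on $k,\ell,\kappa,r$, with the following property. Let the pilot be nonrandom with $|m-m_0|\le H$ on $U\cap\Gamma$. Suppose that a density $W$ vanishing outside $B(\rho/2)$ satisfies*

$$\beta_\ell(W,\rho/2)+\omega_m(\eta)+\|W\|_2(\log n/n')^{1/2}\le cH. \tag{2.9}$$

*Then, with probability at least $1-n^{-4}$, the output of the stage is within $H/2$ of $m$ at every $x\in\Gamma$ with $x+B(K_0\rho)\subset U$.*

**PROOF.** Let $w$ be the law of $[T]$, where $T$ has density $W$. By Lemma 5 it suffices to show that $(m,w)$ is accepted. The Cauchy–Schwarz inequality gives $\|w\|_2^2\le\eta^k\|W\|_2^2$. Rounding the steps changes an $\ell$th difference of $m$ by at most $\ell2^\ell\omega_m(\eta)$. So (i) and (ii) hold once $c$ is small in terms of $C_2$, $\delta$ and $\ell$.

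By (A) and (B), the mean of $\mathcal T(\varphi,p,y)$ lies between

$$\varphi[L_-(m-p)](y)-\Lambda\omega_m(\eta)\quad\text{and}\quad\varphi[L_+(m-p)](y)+\Lambda\omega_m(\eta).$$

For small $c$, $\Lambda\omega_m(\eta)\le\delta H/2$. It remains to show that every statistic is within $\delta H/2$ of its mean.

For $\varphi\in\mathcal D_R$, the statistic is a mean of $n'$ copies of $\xi=\Phi(X)\psi(Y,p([X]))$, where

$$0\le\Phi\le b=\frac{C}{RM\eta^k},\qquad\int_Q\Phi\le1.$$

The constant $C$ allows for periodization and does not depend on $C_2$. For $|\lambda|b\le1$, the exponential series gives

$$Ee^{\lambda\xi}-1-\lambda E\xi\le\lambda^2E[\Phi^2e^{|\psi|}]\le\lambda^2\kappa^2b .$$

Taking $\lambda=\pm\delta H/(4\kappa^2b)$ in Markov's inequality yields

$$P[|\mathcal T-E\mathcal T|>\delta H/2]\le2\exp\Big(-\frac{n'\delta^2H^2}{16\kappa^2b}\Big)\le2n^{-c'C_2R}.$$

The numbers of labels and of distinct centres $y$ are bounded by fixed powers of $n$. By (2.2), there are therefore at most $n^{C'R}$ statistics of index $R$. Neither $c'$ nor $C'$ depends on $C_2$. For large $C_2$, the sum of these probabilities over all statistics and all $R$ is at most $n^{-4}$. ∎

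**THEOREM 1.** *Fix $k,\ell,\kappa,r$, and also $d$ in the interior case. There is an estimate $\tilde m_n$ with values in $[-1,1]$, computed from the sample, the score and these constants, such that for every $n\ge2$ and every distribution satisfying (A) and (B),*

$$P\Big[\sup_{x\in Q_0}|\tilde m_n(x)-m(x)|>C\big(\Delta_n+\omega_m(n^{-r})\big)\Big]\le n^{-2}. \tag{2.10}$$

*The constant $C$ depends only on $k,\ell,\kappa,r$ and $d$.*

**PROOF.** Every density in (1.3) has $\|W\|_2\ge1$, so $\Delta_n\ge\frac23(\log n/n)^{1/2}$. It is therefore enough to consider large $n$.

Let $j_n=\lceil\log_2n\rceil$. Divide the sample into disjoint batches of sizes $n_j=\lfloor n/(2j^2)\rfloor$ for $1\le j\le j_n$. In the periodic case put $U_j=R^k$ and $\rho_j=1$. In the interior case put

$$U_j=[d/j,\,1-d/j]^k,\qquad\rho_j=d/(2K_0j^2).$$

In both cases $U_j+B(K_0\rho_j)\subset U_{j+1}$.

For each level $\varepsilon=2^{-i}$ with $0\le i\le j_n$, start from the pilot 0 and run the stages $j=i,i-1,\dots,1$. Stage $j$ uses the set $U_{j+1}$, the radius $\rho_j$, the bound $H=2^{j+1}\varepsilon$ and batch $j$. Its output, restricted to $U_j$, is the next pilot. Call the final output $m_\varepsilon$.

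Note that $(\log n/n_j)^{1/2}\le2j(\log n/n)^{1/2}$ and $j2^{-j}\le2(2/3)^j$. Hence there is a constant $C_3$ such that (2.9) can be satisfied at every stage whenever

$$\varepsilon\ge C_3(\Delta_n+\omega_m(\eta)). \tag{2.11}$$

Each pilot is independent of the batch to which it is applied. Apply Lemma 6 conditionally at each of the at most $j_n^2$ stages. With probability at least $1-n^{-2}$, every level satisfying (2.11) then has $|m_\varepsilon-m|\le2\varepsilon$ on $U_1\cap\Gamma$.

Let $\hat\varepsilon$ be the smallest level such that $|m_{\hat\varepsilon}-m_\varepsilon|\le4\varepsilon$ on $U_1\cap\Gamma$ for all levels $\varepsilon\ge\hat\varepsilon$. Let $\tilde m_n(x)$ be the value of $m_{\hat\varepsilon}$ at the nearest point of $U_1\cap\Gamma$.

If no level satisfies (2.11), then (2.10) is trivial. Otherwise let $\varepsilon^*$ be the smallest level that does. On the event above, $\hat\varepsilon\le\varepsilon^*$, so the error is at most $6\varepsilon^*+\omega_m(\eta)$. Finally, $\varepsilon^*\le2C_3(\Delta_n+\omega_m(\eta))$. ∎

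The probabilities in (2.10) are summable. In particular, the uniform error converges completely to zero for every continuous $m$.

The rest of this section concerns the periodic case. Although $\beta_\ell$ has an absolute value inside the expectation, it loses none of the cancellation available to a convolution.

**LEMMA 7.** *For every probability density $V$ on the torus and every integer $q\ge1$,*

$$\beta_{2q+1}(V,1/2)\le C(q)\,\|(I-V)^qm\|_\infty .$$

**PROOF.** Put $\ell=2q+1$, $b=\|(I-V)^qm\|_\infty$, and

$$|h|_*=\sup_x\big(E|D_{T_1\cdots T_\ell}h(x)|^2\big)^{1/2}.$$

Form $A_t$ from $V$. Apply Lemma 3 $\ell$ times, each time with values in the $L^2$ space of the steps already treated. This gives $|A_{\ell t}h|_*\le2^\ell t^{-\ell/2}\|h\|_\infty$.

Let $G_t=(I-A_{\ell t})^qm$, so that $\|G_t\|_\infty\le(\ell t)^qb$. Then

$$G_{2t}-G_t=[(I+A_{\ell t})^q-I]G_t=A_{\ell t}h,\qquad\|h\|_\infty\le2^q\|G_t\|_\infty .$$

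Hence $|G_{2t}-G_t|_*\le Ct^{-1/2}b$. Also $|G_1|_*\le Cb$. Finally, $m-G_t=A_{\ell t}h'$ with $\|h'\|_\infty\le2^q$, so $|m-G_t|_*\to0$. Summing over $t=1,2,4,\dots$ gives $|m|_*\le Cb$. ∎

**COROLLARY 1.** *In the periodic case with $\ell=2q+1$, Theorem 1 holds with $\Delta_n$ replaced by*

$$\inf_V\{\|(I-V)^qm\|_\infty+\|V\|_2(\log n/n)^{1/2}\},$$

*the infimum being over all probability densities on the torus.*

For a nonnegative Borel function $W$ on the torus, let

$$\mathcal R_n(W)=\big(E\sup_x|\hat m_W(x)-m(x)|^2\big)^{1/2},$$

computed when $X$ is uniform and $Y-m(X)$ is standard normal and independent of $X$. The supremum is universally measurable.

**LEMMA 8.** *For every such $W$, there is a probability density $V$ on the torus with*

$$\|Vm-m\|_\infty\le8\mathcal R_n(W),\qquad\|V\|_2\le14\,\mathcal R_n(W)(n/\log n)^{1/2}+2n^{1/20}.$$

**PROOF.** Write $\mathcal R=\mathcal R_n(W)$ and

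$$V_0(s)=nE\frac{W(s)}{W(s)+\sum_{i<n}W(X_i)}.$$

Then $\int V_0\le1$, and $E\hat m_W=V_0g$ when the regression function is $g$. Hence $\|V_0m-m\|_\infty\le\mathcal R$. The set $G=\{V_0>n^{1/10}\}$ has measure $|G|\le n^{-1/10}$, and $\|V_01_{G^c}\|_2\le n^{1/20}$.

Let $0\le\chi\le1_G$ with $20n\|\chi\|_2^2\le\log n$, and put $\chi_x=\chi(\cdot-x)$. Let $Z_x$ be the likelihood ratio of the curve $m+\chi_x$ to $m$. Then

$$EZ_xZ_{x'}=\Big(\int e^{\chi_x\chi_{x'}}\Big)^n\le\exp\big(2n\langle\chi_x,\chi_{x'}\rangle\big).$$

The exponent lies in $[0,(\log n)/10]$. Its mean over $x'$ is $2n(\int\chi)^2\le|G|(\log n)/10$. By convexity, $Z=\int Z_x\,dx$ satisfies $EZ^2\le1+|G|n^{1/10}\le2$. Consequently

$$\int V_0\chi-\mathcal R\le\int E[Z_x(\hat m_W(x)-m(x))]\,dx\le\sqrt2\,\mathcal R,$$

and so $\int V_0\chi\le3\mathcal R$.

If $20n|G|\le\log n$, take $\chi=1_G$ and $V_1=V_01_{G^c}$. Otherwise choose $\tau>n^{1/10}$ so that $\chi=\min(V_0/\tau,1)1_G$ has $20n\|\chi\|_2^2=\log n$, and take $V_1=V_01\{V_0\le\tau\}$. In this second case $V_0\chi\ge\tau\chi^2$, so

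$$\|V_11_G\|_2\le\tau\|\chi\|_2\le3\mathcal R/\|\chi\|_2\le14\,\mathcal R(n/\log n)^{1/2}.$$

In both cases $\int(V_0-V_1)\le3\mathcal R$. It follows that $\|V_1m-m\|_\infty\le4\mathcal R$, and therefore $(1-\int V_1)\|m\|_\infty\le4\mathcal R$. The density $V=V_1+1-\int V_1$ has the required properties. ∎

**THEOREM 2.** *Let $\tilde m_n$ be the estimate of Theorem 1 in the periodic case with $\ell=3$. Let $m$ be nonconstant, bounded by 1, and Hölder continuous of order $1/(2r)$ on the torus. Then*

$$\limsup_{n\to\infty}\ \frac{\sup\big(E\|\tilde m_n-m\|_\infty^2\big)^{1/2}}{\inf_{W\ge0}\mathcal R_n(W)}\le C(k,\kappa,r).$$

*The supremum is over all distributions satisfying (A) and (B) with this curve $m$. The infimum is over all nonnegative Borel weight functions, which may depend on $m$ and $n$.*

**PROOF.** Let $\mathcal R=\mathcal R_n(W)$, and let $V$ be given by Lemma 8. Corollary 1 with $q=1$ gives

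$$\big(E\|\tilde m_n-m\|_\infty^2\big)^{1/2}\le C\mathcal R+O\big(n^{-9/20}(\log n)^{1/2}\big), \tag{2.12}$$

uniformly in $W$ and in the distribution. It remains to show that the last term is negligible.

The curve has a nonzero Fourier coefficient at some $\xi\in Z^k\setminus\{0\}$. By the Cauchy–Schwarz inequality, the set where $\xi\cdot s$ is within $1/(8\|V\|_2^2)$ of an integer has $V$-mass at most $1/2$. Hence

$$8\mathcal R\ge\|Vm-m\|_\infty\ge c_m\int(1-\cos2\pi\xi\cdot s)V(s)\,ds\ge c_m'\|V\|_2^{-4},$$

where $c_m,c_m'>0$ depend only on $m$. Together with the bound on $\|V\|_2$ in Lemma 8, this gives $\mathcal R\ge c_m''n^{-2/5}$ for all $W$. The result follows from (2.12). ∎

## 3. Comparisons and examples of weight functions

This section gives two examples, followed by two restrictions which cannot be removed.

*Unknown directions and unequal smoothness.* In the interior case, let $m(x)=F(e_1\cdot x,\dots,e_p\cdot x)$ with $e_1,\dots,e_p$ orthonormal. Suppose $F$ is bounded on $R^p$ and has Hölder smoothness $\alpha_i$ in its $i$th variable, uniformly in the others, where $1/(2r)\le\alpha_i\le\ell_0$ for an integer $\ell_0$. The number $p$, the directions and the $\alpha_i$ are all unknown. Take $\ell=k\ell_0$, and put

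$$\frac1\alpha=\sum_i\frac1{\alpha_i},\qquad\varepsilon_n=(\log n/n)^{\alpha/(2\alpha+1)}.$$

Let $W$ be uniform on a box with side $\varepsilon_n^{1/\alpha_i}$ along $e_i$ and sides a small multiple of $j^{-2}$ in the remaining directions. Split each difference in (1.2) into differences along the $e_i$. Every resulting product has at least $\ell_0$ factors in one direction, so $\beta_\ell=O(\varepsilon_n)$. Thus $\Delta_n(c_0d/j^2)=O(j^k\varepsilon_n)$, and (1.4) gives $\Delta_n=O(\varepsilon_n)$.

The uniform error is therefore $O(\varepsilon_n)$ almost surely. When all $\alpha_i$ equal $s$, this is Stone's optimal rate $(\log n/n)^{s/(2s+p)}$ for $p$ known coordinates [18]. Here it is attained for means and quantiles alike, with no continuity of the design density or of the error law. The restriction on supports in (1.4) causes no logarithmic loss.

*Weight functions outside every small family.* On the circle, let $m(x)=s^{-1}\sum_{j\le s}\cos2\pi\lambda_jx$ with integers $1\le\lambda_j\le n^2$, and take $r=3$. The set on which every $\lambda_jx$ is within $b\le1/2$ of an integer has measure at least $b^s$. The uniform density on this set shows that $\Delta_n=O((\log n/n)^{1/(s+2)})$.

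Now take any list of $n^{s-1}$ densities with $\|W\|_2^2\le n$. Each has $|\hat W|\ge1/2$ at no more than $4n$ frequencies. For independent uniform $\lambda_j$, the probability that some member of the list has $|\hat W(\lambda_j)|\ge1/2$ for all $j$ is at most $4^s/n$. So for large $n$ there is a curve for which every member has

$$\beta_\ell\ge\|(I-W)^\ell m\|_\infty\ge2^{-\ell-1}/s.$$

Since $s$ is arbitrary, no list of polynomial size can replace the infimum in (1.3).

*The term $\omega_m(n^{-r})$ cannot be omitted.* For $m=\pm\cos2\pi\lambda x$, the bound $\Delta_n=O((\log n/n)^{1/3})$ holds uniformly in the integer $\lambda$. Take a uniform design and normal errors, fix $n$, and draw $\lambda$ uniformly from $\{1,\dots,L\}$. By Weyl's equidistribution theorem and Scheffé's lemma, the laws of the sample under the two signs have the same limit in total variation as $L\to\infty$. Yet $m(0)=\pm1$. No estimate is therefore consistent uniformly over these curves.

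*The benchmark cannot be (1.1) under the irregular design itself.* On the circle, with standard normal errors, let $h=n^{-1/3}$ and

$$f=1+\tfrac12\big(1_{(0,h)}-1_{(-h,0)}\big),\qquad m_*(x)=\tfrac12\sin2\pi x.$$

For $b=n^{-1/5}$ or $2n^{-1/5}$, let $W_b$ be uniform on $[-b,b]$, and put $m_b=m_*-m_*\cdot W_b(f-1)$. The added term consists of two spikes near $\pm b$, with height and width of order $h$. The curves $m_b$ are uniformly Lipschitz, and direct integration gives

$$\|W_b(fm_b)/W_bf-m_b\|_\infty=O(b^2+h^2/b)=O(n^{-2/5}).$$

For the curve $m_b$, the estimate (1.1) with weight $W_b$ therefore has uniform error $O_P(n^{-2/5}(\log n)^{1/2})$. However, the two curves are at uniform distance of order $h$, while the Kullback–Leibler divergence between the two samples is $O(nh^3)=O(1)$. Under one of them, every estimate errs by order $n^{-1/3}$ with probability bounded away from zero, even if $f$ is known. An inequality uniform in $(m,f)$ against that benchmark is thus false, which is why (1.3) and $\mathcal R_n$ do not involve $f$.

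Finally, the constants obtained here are very large, and the stages require an exhaustive search. Whether (2.10) can be attained in polynomial time, or without the upper bound on $f$, is not settled.
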